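# Optimal convergence rates of end-effector formations with local internal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast manipulators coupled by virtual springs can reach a formation when each arm rejects sinusoidal disturbances with a compensator that reads only its own joints. Without disturbances, high gains give any local exponential rate. With disturbances, there is a limit that no choice of gains or compensator order removes. Consider a displacement-based chain of $N$ identical arms with a common posture and a common compensator, where $N$ is a multiple of $2m+2$ and $m$ is the task-space dimension. The best rate is of order $N^{-1}$ for a damper plus lossless internal models (on non-redundant arms), $N^{-2/3}$ for passive compensators, and $N^{-1/2}$ for arbitrary smooth compensators. Explicit filters attain these orders, and they also apply to heterogeneous, redundant and distance-based formations. For arbitrary graphs and non-identical compensators, we prove a trade-off between rate, graph diameter and transient size.

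## I. INTRODUCTION

Wu, Jayawardhana, Garcia de Marina and Xu [1] proposed a formation controller for end-effectors that is built from mechanical elements. Virtual springs join neighboring end-effectors, while each arm carries a damper and lossless oscillators tuned to the disturbance frequencies. Only the springs use information about the neighbors. Their main theorem concerns local convergence and gives no rate. Later work treats exponential convergence without sinusoidal disturbances, uncertain parameters [2], and underactuated arms [3].

Limits on the performance of large formations have been studied extensively. Hao, Barooah and Mehta [4] obtain stability margins for static feedback on lattices. Tegling et al. [5] bound the coherence attainable by dynamic feedback. Yamamoto and Smith [6] and Pates and Yamamoto [7] study disturbance amplification and sensitivity in chains. Closest to our method are Tannenbaum's solution of the gain margin problem [8], its use to bound the rate of optimization algorithms with exact tracking [9], and the treatment of simultaneous stabilization through omitted values [10]. The bounds in [8], [9] are worst-case bounds over an interval of gains. To our knowledge, the best decay rate for the architecture of [1] has not been determined.

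Two difficulties arise. Firstly, the designer may know the graph and use compensators of unlimited order. Only finitely many Laplacian eigenvalues must then be accommodated, so a gain margin argument does not apply. Secondly, the compensators are multivariable. We handle both by using a Chebyshev polynomial to fold the spectrum of the chain onto a fixed finite set. This produces a holomorphic curve that omits $2m+1$ fixed hyperplanes, to which a theorem of Dufresnoy [11], [12] applies.

The table summarizes our main result. Here $\kappa$ is the condition number of the joint-space stiffness of the formation.

| Local compensator | Rate attained on every regular formation | Best possible order on a uniform chain |
|---|---|---|
| damper plus lossless system, as in [1] | $\underline c\,\kappa^{-1/2}$ | $N^{-1}$ |
| passive | $\underline c\,\kappa^{-1/3}$ | $N^{-2/3}$ |
| arbitrary | $\underline c\,\kappa^{-1/4}$ | $N^{-1/2}$ |

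The last column assumes displacement-based control, identical arms, postures and compensators, and $(2m+2)\mid N$. Its first entry also assumes non-redundant arms. All rates refer to small initial errors and small disturbance amplitudes. Thus the law of [1] can be accelerated by a factor of order $N^{1/3}$ without giving up passivity, and by no more.

*Notation.* The imaginary unit is $\mathrm j$, and $\check y$ is the Laplace transform of $y$. A real rational matrix $Z$ is *positive real* if it is holomorphic with $Z+Z^*\succeq0$ on $\operatorname{Re}s>0$. It is *lossless* if, in addition, $Z+Z^*=0$ on the imaginary axis away from its poles.

## II. FORMULATION

### A. Manipulator dynamics and kinematics

We use the model of [1]. For $i=1,\dots,N$,

$$H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=u_i+d_i,\qquad x_i=h_i(q_i)+x_{i0},$$

where $q_i\in\mathbb R^n$, $x_i\in\mathbb R^m$ and $m\le n$. All data are smooth, $H_i\succ0$ and $C_i(q_i,0)=0$. Put $J_i=\partial h_i/\partial q_i$ and $\xi_i=\dot q_i$. Symbols without the index $i$ denote stacked vectors or block diagonal matrices.

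The disturbance is $d_i=d_{M,i}+J_i^T(q_i)d_{E,i}$. The torques $d_{M,i}$ and forces $d_{E,i}$ are sums of sinusoids with known frequencies $0<\omega_1<\dots<\omega_k$. Each frequency can occur, with arbitrary amplitudes and phases, in all torques, in all forces, or in both. These signals are linear outputs of an exosystem $\dot v=Sv$ with $S=-S^T$. Constant disturbances are not considered.

### B. Graph on formation

The arms are the vertices of a connected undirected graph. Let $x^*$ be the desired configuration. The error on an edge $(i,i')$ is

- $(x_i-x_{i'})-(x_i^*-x_{i'}^*)$ under displacement-based control;
- $\|x_i-x_{i'}\|^2-\|x_i^*-x_{i'}^*\|^2$ under distance-based control.

Stack the errors in $e$, and put $V=\frac12\|e\|^2$ and $\widehat e_i=\nabla_{x_i}V$. Fix a posture $q^*$ that realizes $x^*$. We assume throughout that the formation is *regular* in the following sense.

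**Assumption 1.** Each $J_i(q_i^*)$ has rank $m$. Under distance-based control, the framework at $x^*$ is infinitesimally and minimally rigid.

Define

$$L=\nabla_x^2V(x^*),\qquad Q=J^T(q^*)LJ(q^*).$$

Near $q^*$, the set $\mathcal M=\{q:e=0\}$ is a manifold whose tangent space at $q^*$ is $\ker Q$. Let $\bar\lambda$ be the largest eigenvalue of $Q$, and let $\kappa$ be its ratio to the smallest positive eigenvalue.

### C. Convergence rate problem

We consider laws of the form

$$u_i=-K_PJ_i^T(q_i)\widehat e_i+g_i(q_i)-\tau_i(q_i,\xi_i,\chi_i),\qquad \dot\chi_i=f_i(q_i,\xi_i,\chi_i).\tag{1}$$

Here $K_P>0$ and $\chi_i$ has any finite dimension. The maps $\tau_i,f_i$ are smooth and vanish when $\xi_i=0$ and $\chi_i=0$, so the compensators prescribe no posture.

The *impedance* $Z_i(s)$ is the transfer matrix from $\xi_i$ to $\tau_i$ of the compensator linearized at $(q_i^*,0,0)$. We distinguish three nested classes of laws.

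- $\mathcal C_1$: each $Z_i$ is a constant symmetric positive semidefinite matrix plus a lossless matrix.
- $\mathcal C_2$: each $Z_i$ is positive real. We call these compensators passive.
- $\mathcal C_3$: all laws (1).

The design of [1] has $Z_i=K_DI+\Gamma_i(q_i^*)(sI-A_i)^{-1}\Gamma_i^T(q_i^*)$ with $A_i=-A_i^T$. It therefore lies in $\mathcal C_1$.

**Definition 2.1.** A law *has rate* $\alpha>0$ if there are $M,\varrho_0>0$ such that

$$\|e(t)\|+\|\xi(t)\|\le M\varrho\exp(-\alpha t),\qquad t\ge0,$$

whenever $\varrho:=\|(q(0)-q^*,\xi(0),\chi(0),v(0))\|<\varrho_0$.

The constants $M$ and $\varrho_0$ may depend on the law and on the formation.

**Problem 2.1.** Determine how large a rate can be attained in each class $\mathcal C_p$.

## III. CONTROL DESIGN

We place the same scalar filter at every joint and raise its gain together with $K_P$. The inertia then becomes negligible, which leads to the following scalar problem.

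**Definition 3.1.** Let $b_0(s)=\prod_{l=1}^k(s^2+\omega_l^2)$. An *$\alpha$-filter* is a ratio $z=a/b$ of real polynomials of equal degree such that:

1. $b$ is monic and divisible by $b_0$, and $z(\infty)>0$;
2. for every $\lambda\in\{0\}\cup[1/\kappa,1]$, all roots of $sa(s)+\lambda b(s)$ satisfy $\operatorname{Re}s<-\alpha$, except for a simple root at $0$ when $\lambda=0$.

**Lemma 3.1.** *There is $\underline c>0$, depending only on the frequencies, with the following property. For every $\kappa\ge1$ and $p\in\{1,2,3\}$, there is an $\alpha$-filter of degree at most $4k$ with $\alpha=\underline c\,\kappa^{-1/(p+1)}$. For $p=1$ it is a positive constant plus a lossless function, and for $p=2$ it is positive real.*

The next three subsections prove the lemma. We write

$$\phi(s)=\sum_{l=1}^k\frac{s^2}{s^2+\omega_l^2},\qquad \mu=\sum_{l=1}^k\omega_l^{-2}.$$

### A. Damper and lossless internal model

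Take $z=\delta+\phi(s)/s$ with $\delta=\kappa^{-1/2}$ and $b=b_0$. The roots in question solve $\delta s+\phi(s)+\lambda=0$.

For a nonreal root, taking imaginary parts gives

$$\delta=-2\operatorname{Re}s\sum_l\frac{\omega_l^2}{|s^2+\omega_l^2|^2}.\tag{2}$$

Every root satisfies $|\phi(s)|\le|s|+1$, so the roots avoid a fixed neighborhood of the poles $\pm\mathrm j\omega_l$. The sum in (2) is therefore bounded in terms of the frequencies, and $-\operatorname{Re}s$ is at least a constant times $\delta$.

A nonzero real root has the form $s=-\sigma<0$, with $\delta\sigma=\phi(\sigma)+\lambda$. If $\lambda\ge\delta^2$, then $\sigma\ge\delta$. If $\lambda=0$, then $\delta\sigma\le\mu\sigma^2$, so $\sigma\ge\delta/\mu$. The root $0$ occurs only for $\lambda=0$ and is simple. This proves the case $p=1$.

### B. Passive compensator

We give every oscillator a damped twin. For small $\beta>0$, put

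$$w(s)=\frac{4\beta}{\omega_1}\big[\phi(s)+\phi(s+2\beta)-\phi(2\beta)\big],\qquad b(s)=b_0(s)\,b_0(s+2\beta).\tag{3}$$

Then $w(0)=w(-2\beta)=0$ and $w(\infty)>0$. Moreover,

$$\frac{w(s)}s=\frac{4\beta}{\omega_1}\sum_l\left[\frac{s}{s^2+\omega_l^2}+\frac{\omega_l^2}{\omega_l^2+4\beta^2}\Big(s+\frac{\omega_l^2+4\beta^2}{s+4\beta}\Big)^{-1}\right],$$

which is positive real.

The twins make $w$ real on the line $\operatorname{Re}s=-\beta$:

$$\psi(\nu):=w(-\beta+\mathrm j\nu)=\frac{4\beta}{\omega_1}\big[2\operatorname{Re}\phi(\beta+\mathrm j\nu)-\phi(2\beta)\big].$$

Using $0\le\phi(\sigma)\le\mu\sigma^2$ for real $\sigma$, and expanding $\phi$ at its poles, we obtain

$$\psi(0)\ge-\frac{16\mu\beta^3}{\omega_1},\qquad \lim_{\beta\to0}\psi(\omega_l\pm\beta)=\pm\frac{2\omega_l}{\omega_1}.$$

Let $\beta$ be a sufficiently small constant times $\kappa^{-1/3}$. Then $\psi(0)>-1/\kappa$, $\psi(\omega_l-\beta)<-1$ and $\psi(\omega_l+\beta)>0$.

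For each $\lambda\in[0,1]$, these sign changes give $2k-1$ positive zeros of $\psi+\lambda$. For $\lambda\ge1/\kappa$ there is another zero in $(0,\omega_1-\beta)$. The polynomial $b(w+\lambda)$ has degree $4k$, so counting conjugates gives the following property.

**(P)** *For $\lambda\in[1/\kappa,1]$, all roots of $b(w+\lambda)$ have real part $-\beta$. For $\lambda=0$ the same holds, except for simple roots at $0$ and $-2\beta$.*

Now set $z=\delta+w/s$ with $\delta>0$, so that $sa+\lambda b=\delta sb+b(w+\lambda)$. As $\delta\to0$, $4k$ roots tend to those in (P), and the last is asymptotic to $-(w(\infty)+\lambda)/\delta$. Both limits are uniform on the compact set of values of $\lambda$. For $\lambda=0$, the origin remains a root. Hence $z$ is a positive real $(\beta/2)$-filter for small $\delta$. This proves the case $p=2$.

### C. Unrestricted compensator

Fix distinct numbers $\nu_1,\dots,\nu_{2k-1}$, two in each interval $(\omega_l,\omega_{l+1})$ and one above $\omega_k$. With $b$ as in (3) and $\gamma>0$, put

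$$w(s)=\gamma\beta^2\,\frac{s(s+2\beta)\prod_h\big((s+\beta)^2+\nu_h^2\big)}{b(s)}.$$

Again $w(\infty)>0$, and

$$\psi(\nu):=w(-\beta+\mathrm j\nu)=-\gamma\beta^2\,\frac{(\nu^2+\beta^2)\prod_h(\nu_h^2-\nu^2)}{|b_0(\beta+\mathrm j\nu)|^2}.$$

An even number of the $\nu_h$ lie below each $\omega_l$. Thus $\psi(\omega_l)/\gamma$ has a finite negative limit as $\beta\to0$. Fix $\gamma$ so that $\psi(\omega_l)<-1$ for all $l$ and all small $\beta$. Since $\psi(0)=O(\beta^4)$, we have $\psi(0)>-1/\kappa$ when $\beta$ is a sufficiently small constant times $\kappa^{-1/4}$.

For $\lambda\in[1/\kappa,1]$, the function $\psi+\lambda$ is positive at $0$ and at every $\nu_h$, and negative at every $\omega_l$. It therefore has $2k$ positive zeros. For $\lambda=0$ the roots are explicit. So (P) holds, and adding a small $\delta$ as before completes the proof of Lemma 3.1.

## IV. MAIN RESULT

### A. Attainable rates

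**Theorem 4.1.** *Under Assumption 1, for each $p\in\{1,2,3\}$ there is a law in $\mathcal C_p$ with rate $\underline c\,\kappa^{-1/(p+1)}$. It uses the same linear filter, of order at most $4k$, at every joint.*

*Proof:* Let $z=a/b$ be the $\alpha$-filter of Lemma 3.1, and put $\delta=z(\infty)$. Take an observable realization of $z$ with characteristic polynomial $b$. Let $(A,B,\Gamma,\delta I)$ consist of $nN$ copies of it, and use

$$\dot\chi=A\chi+B\xi,\qquad \tau=\varepsilon^{-1}(\Gamma\chi+\delta\xi),\qquad K_P=(\varepsilon\bar\lambda)^{-1}.$$

With $\tilde q=q-q^*$, the undisturbed linearization is

$$\dot{\tilde q}=\xi,\qquad \dot\chi=A\chi+B\xi,\qquad \varepsilon H(q^*)\dot\xi=-\bar\lambda^{-1}Q\tilde q-\Gamma\chi-\delta\xi.\tag{4}$$

The matrix $-\delta H^{-1}(q^*)$ is Hurwitz. Hence, as $\varepsilon\to0$, the real parts of $nN$ eigenvalues of (4) tend to $-\infty$. The other eigenvalues tend to those of the reduced system obtained at $\varepsilon=0$ [13, Ch. 2].

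The reduced system decouples along the eigenvectors of $Q/\bar\lambda$. An eigenvalue $\lambda\in\{0\}\cup[1/\kappa,1]$ contributes the characteristic polynomial $(sa+\lambda b)/\delta$. Also, every $\tilde q\in\ker Q$ gives an equilibrium of (4). We can therefore fix $\varepsilon>0$ so that (4) has exactly $\dim\ker Q$ zero eigenvalues, and all the others have real part less than $-\alpha$.

We return to the nonlinear system. The free outputs of the observable filter are all the solutions of $b(d/dt)y=0$, and $b_0$ divides $b$. So there is a unique matrix $\Sigma(q)$, smooth in $q$, such that

$$\Sigma(q)S=A\Sigma(q),\qquad \varepsilon^{-1}\Gamma\Sigma(q)v=d_M+J^T(q)d_E.$$

With $\tilde\chi=\chi-\Sigma(q)v$, the closed loop reads

$$\dot{\tilde\chi}=A\tilde\chi+B\xi-\big(\partial_q\Sigma(q)[\xi]\big)v,\qquad H\dot\xi+C\xi=-K_PJ^T\widehat e-\varepsilon^{-1}(\Gamma\tilde\chi+\delta\xi).$$

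Choose local coordinates $(\theta,\eta)$ for $q$, centered at $q^*$, in which $\mathcal M=\{\eta=0\}$. Put $X=(\eta,\xi,\tilde\chi)$. Both $\dot\theta$ and $\dot X$ vanish when $X=0$. Thus, locally,

$$\dot X=\mathcal A(\theta,X,v)X,\qquad \dot\theta=O(\|X\|),$$

with $\mathcal A$ continuous. The linearization in $(\theta,X)$ is block triangular and similar to (4). Its $\theta$-block accounts for all the zero eigenvalues, so $\mathcal A(0)+\alpha I$ is Hurwitz.

A quadratic Lyapunov function for this matrix gives $\|X(t)\|\le M_1\|X(0)\|\exp(-\alpha t)$ as long as $(\theta,X,v)$ stays in a small neighborhood of zero. The norm of $v$ is constant, and the total variation of $\theta$ is $O(\|X(0)\|)$. Solutions with small initial data therefore never leave that neighborhood. Finally, $e=O(\|\eta\|)$. Q.E.D.

For $p=1$, this is the law of [1] with all frequencies assigned to the joint-space internal model.

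### B. Limits for a uniform chain

A *uniform chain* is a displacement-based formation on the path graph in which $H_i(q_i^*)$ and $J_i(q_i^*)$ do not depend on $i$. A row of identical arms in the same posture is an example.

**Theorem 4.2.** *There is a constant $\bar c$, depending only on $m$, with the following property. Consider a uniform chain with $N$ divisible by $2m+2$, and a law in $\mathcal C_p$ with $Z_1=\dots=Z_N$. If $p=1$, assume also that $n=m$. If the law has rate $\alpha$, then*

$$\alpha\le\bar c\,\omega_1N^{-2/(p+1)}.$$

The path Laplacian $L_N$ has eigenvalues $2-2\cos(\pi h/N)$ for $h=0,\dots,N-1$. A uniform chain has $Q=L_N\otimes J_1^TJ_1$, so $\kappa\le N^2\operatorname{cond}(J_1J_1^T)$. Theorems 4.1 and 4.2 therefore match.

**Corollary 4.1.** *Fix the arm, its posture and the frequencies. In the setting of Theorem 4.2, the suprema of the attainable rates in $\mathcal C_1$, $\mathcal C_2$ and $\mathcal C_3$ are $\Theta(N^{-1})$, $\Theta(N^{-2/3})$ and $\Theta(N^{-1/2})$, respectively.*

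Before the proof, we record what a rate implies for any regular formation and any law (1). Let $y=J\tilde q$ be the linearized displacement of the end-effectors. Differentiating the bound of Definition 2.1 with respect to the initial data shows that $Ly$ and $\dot y$ are $O(\exp(-\alpha t))$. Their Laplace transforms are thus holomorphic on

$$\Pi=\{s:\operatorname{Re}s>-\alpha\}.$$

With all matrices evaluated at $q^*$, define

$$Y_i=\big[K_PJ_i(H_is+Z_i)^{-1}J_i^T\big]^{-1},\qquad W_i=sY_i,\qquad G=(W+L)^{-1}.$$

These inverses exist for large $s$, and hence as rational matrices. Take $\xi(0)=0$, $\chi(0)=0$, $y(0)=y_0$ and $d=K_PJ^Tf(t)$. The linearized equations become $Y(s\check y-y_0)=\check f-L\check y$, that is,

$$s\check y-y_0=-GLy_0+sG\check f.\tag{5}$$

Now let $y_0=0$, and let $f$ be any constant vector times $\sin\omega_lt$. Either disturbance channel can produce this input. The left side of (5) is the transform of $\dot y$, so $G$ is holomorphic at $\pm\mathrm j\omega_l$ and

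$$G(\pm\mathrm j\omega_l)=0,\qquad l=1,\dots,k.\tag{6}$$

We also need two known facts. For a holomorphic map $F$ into $\mathbb C^m$, let $F^\#$ be the Fubini–Study speed of the curve $[1:F_1:\dots:F_m]$ in $\mathbb{CP}^m$. It satisfies

$$4(F^\#)^2=\Delta\log(1+\|F\|^2),\qquad \|F'\|\le(1+\|F\|^2)F^\#.\tag{7}$$

**Fact 4.1** (Dufresnoy [11]; see [12, Sec. 1]). *Given $2m+1$ hyperplanes in general position in $\mathbb{CP}^m$, there is a constant $K$ such that every holomorphic map of the unit disc into their complement has Fubini–Study speed at most $K$ at the origin.*

**Fact 4.2** ([14]). *A pole $\mathrm j\omega$ of a positive real matrix $Y$ is simple, and its residue $R$ is Hermitian positive semidefinite. Moreover, $\operatorname{Re}\operatorname{tr}Y(s)\ge\operatorname{tr}R\cdot\operatorname{Re}(s-\mathrm j\omega)^{-1}$ for $\operatorname{Re}s>0$.*

*Proof of Theorem 4.2:* Write $\omega=\omega_1$, $\bar\alpha=\alpha/\omega$ and $\ell=N/(2m+2)$. In this proof, $W$ and $Y$ denote the common $m\times m$ blocks.

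*Step 1: A curve that omits fixed hyperplanes.* For a positive eigenvalue $\lambda$ of $L_N$, put $G_\lambda=(W+\lambda I)^{-1}$. Apply (5) with $f=0$ and $y_0$ in the corresponding eigenspace of $L=L_N\otimes I_m$. The solution stays in that eigenspace, so $y=Ly/\lambda$ decays at rate $\alpha$. Hence $(I-\lambda G_\lambda)/s$ is holomorphic on $\Pi$. Together with (6), this gives

$$G_\lambda\text{ is holomorphic on }\Pi,\qquad W(0)=0,\qquad G_\lambda(\mathrm j\omega)=0.\tag{8}$$

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and set $T(w)=T_\ell(1+w/2)$. Put

$$c_h=\cos\frac{\pi h}{2m+2},\qquad h=1,\dots,2m+1.$$

The equation $\cos\ell\theta=c_h$ has $\ell$ solutions in $(0,\pi)$, all multiples of $\pi/N$. Therefore

$$T(w)-c_h=\tfrac12\prod_{\lambda\in\Lambda_h}(w+\lambda),$$

where $\Lambda_h$ is a set of $\ell$ positive eigenvalues of $L_N$. Since $c_{m+1}=0$, the matrix

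$$U:=T(W)^{-1}=2\prod_{\lambda\in\Lambda_{m+1}}G_\lambda\tag{9}$$

is holomorphic on $\Pi$.

The matrix $I-c_hU$ is a product of $\ell$ factors

$$(W+\lambda'I)G_\lambda=I+(\lambda'-\lambda)G_\lambda,\qquad \lambda'\in\Lambda_h,\ \lambda\in\Lambda_{m+1}.$$

Each factor has the holomorphic inverse $I+(\lambda-\lambda')G_{\lambda'}$. So $I-c_hU$ is invertible throughout $\Pi$.

Define a holomorphic map $F:\Pi\to\mathbb C^m$ by

$$\det(I-cU(s))=1+F_1(s)c+\dots+F_m(s)c^m.\tag{10}$$

Its curve omits the $2m+1$ hyperplanes $X_0+c_hX_1+\dots+c_h^mX_m=0$. They are in general position by Vandermonde's determinant, and they depend only on $m$. Fact 4.1, applied to the disc with center $s$ and radius $\operatorname{Re}s+\alpha$, gives

$$F^\#(s)\le\frac{K}{\operatorname{Re}s+\alpha},\qquad K=K(m).\tag{11}$$

By (8) and (9), $F$ vanishes to order at least $\ell$ at $\mathrm j\omega$. Since $U(0)=I$,

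$$2\le1+\|F(0)\|^2=\binom{2m}{m}\le4^m.$$

Finally, where $W$ has no pole, the roots of (10) in $c$ are the numbers $T(w)$, with $w$ an eigenvalue of $W(s)$.

*Step 2: The case $p=3$.* We use an argument of the type introduced by Lehto and Virtanen [15]. The variable

$$\zeta=\frac{s-\mathrm j\omega}{s-\mathrm j\omega+2\alpha}$$

maps $\Pi$ onto the unit disc, with $|ds/d\zeta|=2(\operatorname{Re}s+\alpha)/(1-|\zeta|^2)$.

Let $r$ be the least modulus of a point $\zeta_0$ at which $\|F\|=1$. Since $\|F\|\ge1$ at $s=0$, we have $r\le(1+4\bar\alpha^2)^{-1/2}$. The maximum principle gives $\|F\|\le(|\zeta|/r)^\ell$ for $|\zeta|\le r$, with equality at $\zeta_0$. Differentiating along the radius at $\zeta_0$, and using (7) and (11), we find

$$\frac\ell r\le\Big\|\frac{dF}{d\zeta}(\zeta_0)\Big\|\le\frac{4K}{1-r^2}.\tag{12}$$

The function $(1-r^2)/r$ is decreasing. Hence $\bar\alpha^2\le(K/\ell)\sqrt{1+4\bar\alpha^2}\le(K/\ell)(1+2\bar\alpha)$, and so

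$$\bar\alpha\le\sqrt{K/\ell}+2K/\ell.\tag{13}$$

This proves the case $p=3$. It also covers bounded $\ell$ for the other classes. From now on assume $\ell\ge\max(8K,18)$. Then (12) and (13) give $r\ge1/2$ and $\bar\alpha\le1$.

*Step 3: The case $p=2$.* A positive definite Hermitian part is preserved under inversion and under $X\mapsto J_1XJ_1^T$. Thus $Y$ is positive real. By (8) it has a pole at $\mathrm j\omega$, with residue $R$. The identity $(W+\lambda I)G_\lambda=I$ gives $G_\lambda'(\mathrm j\omega)=(\mathrm j\omega R)^{-1}$.

We first bound $R$ from below. At $\zeta=0$ we have $ds/d\zeta=2\alpha$. By (9), the coefficient of $\zeta^{m\ell}$ in $F_m=(-1)^m\det U$ therefore has modulus $2^m(2\bar\alpha)^{m\ell}(\det R)^{-\ell}$. Cauchy's estimate on $|\zeta|\le r$ bounds it by $r^{-m\ell}$. Hence

$$\frac{\operatorname{tr}R}{m}\ge(\det R)^{1/m}\ge2r\bar\alpha\ge\bar\alpha.\tag{14}$$

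Passivity carries this bound to the circle $\mathcal O=\{|s-\omega|=\omega/2\}$. On $\mathcal O$,

$$|s|\ge\frac\omega2,\qquad|\arg s|\le\frac\pi6,\qquad \operatorname{Re}\frac1{s-\mathrm j\omega}\ge\frac1{8\omega}.$$

By Fact 4.2 and (14), the matrix $W(s)=sY(s)$ has an eigenvalue $w$ with $|w|\ge\bar\alpha/16$. The eigenvalues of $Y(s)$ have nonnegative real part, so $\operatorname{Re}w\ge-|w|/2$.

Write $1+w/2=\cosh(\sigma+\mathrm j\theta)$ with $\sigma\ge0$. These are the elliptic coordinates around $[-4,0]$ that also appear in [6]. Then

$$\cosh\sigma=\frac{|w|+|w+4|}{4}\ge1+\frac{|w|}8\ge1+\frac{\bar\alpha}{128}.$$

Since $\cosh\sigma\le1+\sigma^2$ on $[0,1]$, it follows that $\sigma\ge\sqrt{\bar\alpha}/12$. Also, $|T(w)|\ge\sinh\ell\sigma$.

Put

$$\Psi=\tfrac12\log(1+\|F\|^2)-\log|F_m|\ge0.$$

The modulus of a root of a polynomial is at most the Euclidean norm of its coefficients divided by the modulus of its leading coefficient. Thus $\Psi\ge\log|T(w)|$. Since $\max(0,\log\sinh t)\ge t-1$ for $t>0$, we obtain

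$$\Psi\ge E:=\max\Big(0,\frac{\ell\sqrt{\bar\alpha}}{12}-1\Big)\quad\text{on }\mathcal O.$$

It remains to compare this with the value at the origin. Define

$$\Phi=\Psi+2K^2\log\big(2+2\operatorname{Re}s/\alpha\big).$$

The Laplacian of the added term is $-2K^2/(\operatorname{Re}s+\alpha)^2$. By (7) and (11), $\Phi$ is superharmonic on $\Pi$. It satisfies $\Phi\ge\Psi\ge0$ on $\operatorname{Re}s\ge-\alpha/2$, and $\Phi(0)\le(m+2K^2)\log2$.

The function $\mathcal G=\log|(s+\omega+\alpha)/(s-\omega)|$ is harmonic on the part of that half-plane outside $\mathcal O$. It vanishes on the boundary line and at infinity, and $\mathcal G\le\log7<2$ on $\mathcal O$. The minimum principle gives $\Phi\ge E\mathcal G/2$ on this region. At the origin,

$$(m+2K^2)\log2\ \ge\ \frac E2\log(1+\bar\alpha)\ \ge\ \frac{\bar\alpha}{4}\Big(\frac{\ell\sqrt{\bar\alpha}}{12}-1\Big).$$

So $\ell\bar\alpha^{3/2}$ is bounded in terms of $m$. This proves the case $p=2$.

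*Step 4: The case $p=1$.* Since $n=m$,

$$Y=K_P^{-1}J_1^{-T}(H_1s+Z_1)J_1^{-1}=D+Y_0,$$

with $D=D^T\succeq0$ constant and $Y_0$ lossless. By (8), $Y_0$ has no pole at $0$, so $Y_0(0)$ is real and skew-symmetric. We have $F_1=-\operatorname{tr}U$ and $T'(0)=\ell^2/2$. Then (7) and (11) give

$$\tfrac12\ell^2\operatorname{tr}D=F_1'(0)\le4^mK/\alpha.$$

If $\omega\operatorname{tr}D>1/\ell$, this yields $\bar\alpha\le2\cdot4^mK/\ell$, as required. Suppose then that $\omega\operatorname{tr}D\le1/\ell$.

Let $\omega'\le\omega$ be the least positive frequency at which $Y_0$ has a pole. For $0\le\nu<\omega'$, the matrix $W(\mathrm j\nu)$ is a Hermitian matrix plus $\mathrm j\nu D$. Its eigenvalues therefore satisfy $|\operatorname{Im}w|\le1/\ell$. They can be labeled continuously in $\nu$, and they all start at $0$. By Fact 4.2, $\operatorname{Re}\operatorname{tr}W(\mathrm j\nu)\to-\infty$ as $\nu\uparrow\omega'$. So some eigenvalue $w(\nu)$ crosses the rectangle

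$$-3\le\operatorname{Re}w\le-1,\qquad|\operatorname{Im}w|\le1/\ell$$

from right to left.

On this rectangle, $\theta=\arccos(1+w/2)$ satisfies $|d\theta/dw|\le1$. During the crossing we thus have $|\operatorname{Im}\ell\theta|\le1$, while $\operatorname{Re}\ell\theta$ increases by at least $\ell\pi/3-2$. Consequently, the root $T(w)=\cos\ell\theta$ of (10) stays in $|c|\le2$ and passes between $[1,2]$ and $[-2,-1]$ at least $\ell/3-3$ times.

Each passage requires a Fubini–Study length of at least some $\delta_m>0$ that depends only on $m$. Indeed, the unordered roots on the Riemann sphere are a uniformly continuous function on the compact space $\mathbb{CP}^m$. Along a short path, a continuous root therefore stays in one component of a union of $m$ small discs.

By (11), the length of the curve over $[0,\mathrm j\omega]$ is at most $K/\bar\alpha$. Hence $\delta_m\ell/6\le K/\bar\alpha$. Q.E.D.

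### C. Limits for arbitrary formations

Theorem 4.2 places no restriction on the constant $M$, but it needs identical arms. The next result applies to every regular formation and involves $M$.

**Theorem 4.3.** *Let Assumption 1 hold, let the graph have diameter $\mathsf D$, and let any law (1) have rate $\alpha$. The arms and compensators may all differ. Then the linearized closed loop has an undisturbed motion with the following properties. It starts at rest, with $\chi(0)=0$ and all $\|y_i(0)\|\le1$. For two of the end-effectors, the linearized distance error $\rho$ satisfies $\rho(0)=1$ and*

$$M:=\sup_{t\ge0}|\rho(t)|\exp(\alpha t)\ \ge\ \frac14\prod_{l=1}^k\Big(1+\frac{\alpha^2}{\omega_l^2}\Big)^{\mathsf D/2}.$$

In particular, a bounded $M$ forces $\alpha=O(\omega_1\mathsf D^{-1/2})$.

*Proof:* Choose vertices $i,i'$ at graph distance $\mathsf D$, and a unit vector $\mathbf n$ parallel to $x_i^*-x_{i'}^*$ (any unit vector if these points coincide). Put $\rho=\mathbf n^T(y_i-y_{i'})$. Let $y_0$ equal $\mathbf n$ at the vertices within distance $\mathsf D/2$ of $i$, and zero elsewhere. Then $\rho(0)=1$, and we may assume $1\le M<\infty$. By (5),

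$$1-s\check\rho=\mathbf n^T\big[(GLy_0)_i-(GLy_0)_{i'}\big].$$

By (6), the block diagonal matrix $W^{-1}=(I-GL)^{-1}G$ vanishes at $\pm\mathrm j\omega_l$. Near these points,

$$GL=-\sum_{h\ge1}(-W^{-1}L)^h,$$

and the term of index $h$ couples only vertices at distance at most $h$. The support of $y_0$ is at distance at least $\mathsf D/2$ from $i'$. The support of $y_0-\mathbf 1_N\otimes\mathbf n$ is at distance at least $\mathsf D/2$ from $i$, and $L(\mathbf 1_N\otimes\mathbf n)=0$. Terms with $h<\mathsf D/2$ therefore contribute nothing. So $1-s\check\rho$ vanishes to order at least $\mathsf D/2$ at each $\pm\mathrm j\omega_l$.

On $\operatorname{Re}s\ge-\alpha/2$ we have $|\check\rho|\le2M/\alpha$. There the function

$$\Theta=\frac{\alpha(1-s\check\rho)}{s+\alpha}$$

is holomorphic and bounded by $2+2M\le4M$, and $\Theta(0)=1$. Divide out the zeros just found by the factors $(s\mp\mathrm j\omega_l)/(s\mp\mathrm j\omega_l+\alpha)$, which have modulus one on the boundary. The maximum principle at $s=0$ gives

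$$1\le4M\prod_l\Big(\frac{\omega_l^2}{\omega_l^2+\alpha^2}\Big)^{\mathsf D/2}.$$

Q.E.D.

**Remark 4.1.** These limits arise from combining disturbance rejection with the architecture (1). If there are no disturbances, the constant filter $z=\delta$ has roots $-\lambda/\delta$, and every rate is attainable.

Every rate is also attainable if the filter may read the spring force, in the spirit of the combined velocity and position error used in [16]. Take

$$u_i=g_i-\varepsilon^{-1}z(d/dt)\big[\xi_i+\gamma J_i^T\widehat e_i\big],\qquad z=(s+\beta)^{2k}/b_0.$$

The proof of Theorem 4.1 applies with reduced characteristic polynomials $(s+\beta)^{2k}(s+\gamma\lambda)$, where $\lambda$ is an eigenvalue of $Q$. Both $\beta$ and $\gamma$ can be arbitrarily large.

## V. EXAMPLE

Take the planar two-link arms of [1], whose links have equal length, with elbow angle $2\pi/3$. Then $\operatorname{cond}(J_1J_1^T)=3$. A uniform chain of $N=300$ such arms has

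$$\kappa=3\cot^2(\pi/600)<1.1\times10^5.$$

Let $k=1$ and $\omega_1=1$. By (2), the lossless design of Section III-A has, for $\lambda=1$, a mode with real part close to $-\delta/8\approx-3.8\times10^{-4}$.

For the passive design (3), put $u=(s+\beta)^2+1+\beta^2$. The equation $w+\lambda=0$ becomes

$$u^2-(4\beta^2+\vartheta)u+4\beta^2(1+\beta^2)=0,\qquad \vartheta=\frac{2}{2-\phi(2\beta)+\lambda/(4\beta)}.$$

Take $\beta=0.01$. For $8\times10^{-6}\le\lambda\le1$, we have $2/27<\vartheta<1+\beta^2$. Both roots $u$ are then real and less than $1+\beta^2$, so all four roots $s$ have real part exactly $-0.01$. For $\lambda=0$ the roots are $0$, $-0.02$ and a pair on the same line.

With small $\delta$ and large $K_P$, a passive filter of order four therefore attains every rate below $0.01$. The constants of neither design have been optimized.

## VI. CONCLUSIONS

We have determined the order of the best local convergence rate for uniform chains with identical local compensators and $(2m+2)\mid N$. A damper with lossless internal models on non-redundant arms is limited to $N^{-1}$. Adding a damped twin to each oscillator gives $N^{-2/3}$, which is optimal among passive compensators. Without passivity, the optimum is $N^{-1/2}$.

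The constructions use high gains, and we have not estimated their regions of attraction. The sharp constants, and the passive limit when the compensators differ from arm to arm, remain open.
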